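# A Trade-off Between Cycle Count, Condition Number and Spurious Minima in Cycle-Consistent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Maps among many domains are often trained together by penalizing their inconsistency along a weighted set of cycles. Guibas, Huang and Liang proposed to choose few cycles with a small condition number. We show that on expanders these goals conflict with the purpose of the penalty. Take a bounded-degree expander with $m$ edges and a set of cycles of polynomial length, $k$ more than the minimum number. Let $\kappa$ be the condition number of the penalty's Hessian on the cycle space. If $\kappa(k+1)\le c\,m/\log^3 m$ for a small constant $c$, then for planar rotations the penalty has $\exp(\Omega(m/(\kappa\log^2m)))$ inconsistent local minima, each of value at most $\exp(-\Omega(m/(\kappa(k+1)\log^2m)))$. This holds for every choice of cycles and weights. The threshold for such deep minima is sharp up to logarithmic factors. For every connected graph and every $k\le m$, we construct simple cycles with $\kappa=\tilde O(m/(k+1))$ that assign at least an inverse-polynomial penalty to any inconsistency of a quarter turn.

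## 1 Introduction

Correspondences between shapes, relative camera poses and neural networks between image domains are all maps placed on the edges of a graph. When the maps are correct, following them around a cycle returns every point to itself. A general way to exploit this is to pick some cycles and penalize the deviation of each composite map from the identity [23, 9].

Guibas, Huang and Liang [9] asked for three properties of the chosen cycles. They should imply consistency on all other cycles (*completeness*), be few and short (*conciseness*), and give an optimization problem that behaves well (*stability*). Their method measures stability by a condition number. It starts from a basis of minimum size and adds a budgeted number of weighted cycles to lower that number. This leaves two questions. How small can the condition number be for a given budget? Does a smaller value always give a better objective?

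We answer both questions on bounded-degree expanders, for the condition number $\kappa$ of the cycle term and for cycles of polynomial length. Suppose that the graph has $m$ edges and that we use $k$ cycles beyond the minimum. With $k=0$, every complete set has $\kappa=\Omega(m/\log^2m)$. With $k=1$, a complete set of closed walks can have $\kappa\le 1.01$. However, the gain is misleading. Whenever $\kappa$ is polylogarithmically below $m/(k+1)$, the objective has many inconsistent local minima, already for planar rotations. For constant $\kappa$ and $k$ there are $\exp(\Omega(m/\log^2m))$ of them, with loss $\exp(-\Omega(m/\log^2 m))$, and their Hessians agree with that of the true solution within a factor of two. Conversely, $\kappa=\tilde O(m/(k+1))$ is attainable on every graph, for $k\le m$, with a loss that certifies consistency up to polynomial factors.

The obstruction is arithmetic. A cycle traverses each edge an integer number of times, and an angle is defined only modulo a full turn. A well-conditioned cycle set has a real inverse of small norm. If it also had few near-solutions, most of this inverse could be rounded to a sparse integer inverse. We show that expansion rules out such an inverse.

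The lower bound extends to regular graphs of large degree, and the existence of a spurious minimum extends to every nontrivial compact connected matrix group. Two questions remain open. Our construction may still have spurious minima of non-negligible loss, and our lower bound does not cover sparse graphs without expanding parts, such as planar grids.

## 2 Related Works

**Cycle selection.** The closest work is [9], which optimizes cycle weights by semidefinite programming and then subsamples. Its directed counterpart is [23]. Cycle bases are surveyed in [12]. Freedman and Hastings [7] and Knauer [14] construct bases in which each edge lies on few cycles. Such bounds do not control the smallest eigenvalue. We are not aware of an earlier lower bound relating conditioning to the number of additional cycles.

**Sparsification.** Ultrasparsifiers precondition a graph Laplacian by a tree and $k$ further edges, with a trade-off inversely proportional to $k$ [20, 15]. Our construction adapts the tree decomposition idea of Spielman and Teng [20] to the cycle space. It also uses a known identity for spanning subgraphs with one cycle (see [13]). For a cycle space of dimension $r$ and $1\le k\le r$, applying [3] to this identity gives $\kappa=O(r^2/k^2)$, with no guarantee of completeness.

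**Spurious minima.** For synchronization with variables on vertices, winding numbers produce spurious minima on rings [22], whereas sufficiently good expanders have none [1]. Our variables lie on edges. Our minima are also indexed by winding numbers, but here expansion forces them to exist.

**Redundancy and torsion.** Locally testable codes need redundant checks [4]. Zung [24] showed that expanding rational homology 3-spheres have large torsion homology. Hayes [10] showed that an integer matrix over a sofic group has Fuglede–Kadison determinant above one if it has a bounded inverse but no integral one. These are the closest precedents for our lower bound. Our proof uses a Gaussian variant of the selection argument in Chang's lemma [6], and a gluing argument in the spirit of Gromov's overlap theorem [8].

## 3 Weighted Cycle Sets

This section defines the quantities that we compare. The remaining proofs are given in the supplemental material after the references.

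Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n$ vertices and $m$ edges, and let $r=m-n+1\ge1$. Fix an orientation of each edge, and put $(\delta g)_{ij}=g_j-g_i$ for $g\in\mathbb R^{\mathcal V}$. The *cycle space* is the orthogonal complement of $\delta\mathbb R^{\mathcal V}$. It has dimension $r$, and $\Pi$ is the orthogonal projection onto it. We write $|\cdot|$ for the Euclidean norm and $\|t\|$ for the distance from $t$ to the nearest integer. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$.

A *cycle* $c$ is a closed walk, and $v_c\in\mathbb Z^{\mathcal E}$ counts its edge traversals with signs. Our lower bounds allow repeated vertices and edges. Our main construction uses only simple cycles.

**Definition 1** *A weighted cycle set is a finite set $\mathcal C$ of cycles with weights $w_c>0$, whose vectors $v_c$ are nonzero and span the cycle space. Its* excess *is $k=|\mathcal C|-r$, and its* length *$\ell$ is the length of its longest cycle. It is* complete *if, for all bijections $f_{ij}=f_{ji}^{-1}$ on the edges, identity composites along $\mathcal C$ imply identity composites along every cycle.*

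**Definition 2** *Let $H=\sum_{c\in\mathcal C}w_cv_cv_c^T$. The* condition number *$\kappa$ is the ratio of the largest to the smallest nonzero eigenvalue of $H$. We scale the weights so that*
$$\Pi\preceq H\preceq\kappa\Pi. \tag{1}$$

**Remark 1** *With data on every edge, the matrix studied in [9] is $I+H$, and the estimate for translations is $(I+H)^{-1}$ times the input. Every input error in the cycle space is at least halved exactly when $H\succeq\Pi$. Under (1), the condition number of $I+H$ is $1+\kappa$. Some normalization is needed, since vanishing weights give condition number one. The program in [9] fixes the trace of $H$. Our results use (1).*

For lower bounds it suffices to consider very simple maps. Let the map on edge $e$ be the planar rotation by $2\pi\theta_e$, and let $f_c$ be the composite along $c$. The penalty is
$$L(\theta)=\frac18\sum_{c\in\mathcal C}w_c\|f_c-I\|_F^2=\sum_{c\in\mathcal C}w_c\sin^2\big(\pi\langle v_c,\theta\rangle\big). \tag{2}$$
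Two vectors $\theta$ are *equivalent* if they differ by an element of $\mathbb Z^{\mathcal E}+\delta\mathbb R^{\mathcal V}$. Equivalent vectors have equal loss. The consistent vectors are those equivalent to $0$.

**Definition 3** *A* spurious minimum *is an inconsistent local minimum of $L$. The* margin *is the least value of $L(\theta)$ over all $\theta$ such that $\|\langle v_c,\theta\rangle\|\ge1/4$ for some simple cycle $c$ of $\mathcal G$.*

A complete set has positive margin, by compactness. The margin is the accuracy to which $L$ must be minimized before its value excludes an inconsistency of a quarter turn.

**Fact 1** *The fundamental cycles of a spanning tree form a complete set with $k=0$ and no spurious minima.*

Indeed, we may take the maps on the tree to be identities. Then each fundamental cycle involves one remaining edge, and each term of (2) depends on its own variable.

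The next statement adapts a lattice construction of Sloane, Vaishampayan and Costa [19]. It shows that cycle count and condition number alone are easy to optimize together.

**Proposition 1** *For every $\mathcal G$ and $0<\eta<1$, there is a complete weighted cycle set with $k=1$, $\ell=O(m^4/\eta)$ and $\kappa\le1+\eta$.*

## 4 The Trade-off Between Conciseness and Stability

Section 4.1 gives the cost of a small condition number. Section 4.2 gives a construction that matches it.

### 4.1 Small Condition Numbers Force Spurious Minima

The *volume* of a vertex set is the sum of its degrees. A connected graph has *conductance at least* $\phi\in(0,1]$ if each set $U$ with at most half the total volume has at least $\phi\operatorname{vol}(U)$ outgoing edges.

**Theorem 4.1** *There is an absolute constant $C$ with the following property. Let $\mathcal G$ have maximum degree $\Delta$. Suppose that it contains edge-disjoint subgraphs of conductance at least $\phi$, each with at least $m_0$ edges, and with $M>0$ edges in total. Put $\tau=C\phi^{-4}\log^2n$. Consider any weighted cycle set with $\kappa\le m_0/(\Delta\tau)$, and put $s=M/(\tau\kappa)$.*

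*(a) For every $0<\varepsilon\le1$, the loss $L$ has at least*
$$e^{s}\left(\frac{\varepsilon}{(24\ell m)^2}\right)^{k}$$
*inequivalent local minima of value at most $\varepsilon^2$. At most one of them is consistent. At each of them the Hessian lies between $\pi^2H$ and $2\pi^2H$.*

*(b) The margin is zero if $k=0$, and is at most $(24\ell m)^6e^{-2s/k}$ if $k\ge1$.*

For a bounded-degree expander, take $m_0=M=m$. The choice $\varepsilon=e^{-s/(4k+4)}$ gives the statement in the abstract. Part (b) shows that a complete set of minimum size has $\kappa=\Omega(m/\log^2n)$, whatever its lengths and weights. It also shows that the sets of Proposition 1, for fixed $\eta$, have margin $\exp(-\Omega(m/\log^2n))$.

**Remark 2** *The minima persist when a continuous data term is added to a sufficiently large multiple of $L$. Each equivalence class is compact modulo $\mathbb Z^{\mathcal E}$, and $L$ is strictly larger on the boundary of a small neighborhood of it.*

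**Remark 3** *The dependence on $\Delta$ cannot be dropped. Join a new vertex to every vertex of a graph of maximum degree $\Delta_0$. The triangles through the new vertex are the fundamental cycles of a star. Their Gram matrix is $I+\delta\delta^T$, with $\delta$ taken in the old graph, so $\kappa\le1+2\Delta_0$.*

### 4.2 A Matching Construction

**Theorem 4.2** *For every $\mathcal G$ and every integer $0\le k\le m$, there is a complete weighted set of simple cycles with excess at most $k$, margin at least $m^{-12}$, and*
$$\kappa=O\!\left(\frac{m\log^{10}n}{k+1}\right).$$

The construction has three steps.

**Core selection.** We add a few edges to a low-stretch spanning tree, obtaining a subgraph that we call the core.

**Routing.** Each edge outside the core receives one cycle, closed by a path in the core. The added edges allow these paths to be spread out.

**Core weighting.** We add the fundamental cycles of the core with small weights. The excess is spent on sampled cycles that condition the core's cycle space.

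The two theorems determine the best condition number for each budget, up to logarithmic factors.

**Corollary 1** *Fix $\phi>0$ and $a\ge12$. Let $\mathcal G$ have conductance at least $\phi$ and maximum degree $\Delta$, and let $0\le k\le m$. Let $\kappa^\star(k)$ be the infimum of $\kappa$ over complete weighted cycle sets with excess at most $k$, length at most $m^a$ and margin at least $m^{-a}$. Then*
$$\Omega\!\left(\frac{m}{(k+\Delta)\log^3n}\right)\le\kappa^\star(k)\le O\!\left(\frac{m\log^{10}n}{k+1}\right).$$
*The lower bound also holds if the margin condition is replaced by the absence of spurious minima.*

The bounds match up to logarithms when $\Delta$ is bounded or $k\ge\Delta$. A set that retains a spanning-tree basis with inverse-polynomial normalized weights has inverse-polynomial margin. The lower bound therefore applies to every method that adds simple cycles to such a basis.

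## 5 Further Consequences

### 5.1 Other Graphs and Other Maps

**Corollary 2** *On every connected $d$-regular graph, a weighted cycle set of polynomial length and inverse-polynomial margin has $\kappa=\tilde\Omega(\min\{d,\,m/(k+1)\})$.*

**Corollary 3** *Fix a nontrivial compact connected group $\Gamma$ of unitary matrices, such as $SO(3)$. Assume the hypotheses of Theorem 4.1, with $s\ge7k\ln(\ell m)$ and $m$ large in terms of $\Gamma$. Then $\sum_cw_c\|f_c-I\|_F^2$ has an inconsistent local minimum on $\Gamma^{\mathcal E}$.*

### 5.2 Torsion

Attaching a disc along each cycle of $\mathcal C$ gives a two-dimensional complex. When $k=0$, its first integral homology group is finite.

**Corollary 4** *Under the hypotheses of Theorem 4.1 with $k=0$, this group has order at least $e^s$.*

For example, consider Kalai's hypertrees [11], whose underlying graph is $K_n$. A hypertree with trivial first integral homology has $\kappa=\Omega(n/\log^2n)$ under any weights. For $n\ge4$, the triangles through one vertex give $\kappa=n$.

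**An exact example.** Take the complete bipartite graph $K_{q,q}$ with $q=2^j$. Its cycle space consists of the matrices with zero row and column sums. A Haar vector equals $1$ and $-1$ on the two halves of a dyadic interval, and $0$ elsewhere. The outer products of two Haar vectors are mutually orthogonal, and each comes from a cycle with no repeated edge. They give $k=0$ and $\kappa=1$. Comparing determinants, the Haar vectors generate a subgroup of index $2^{q-1-j}$ in the integer vectors of sum zero. Hence $L$ has exactly $2^{2(q-1)(q-1-j)}=2^{(2-o(1))m}$ inequivalent local minima, all of loss zero. Theorem 4.1 gives this exponent up to a factor $O(\log^2n)$.

# Supplemental Material

## A Proof of Theorem 4.1

Let $N=r+k$. Let $B$ be the $N\times m$ matrix with rows $v_c^T$, and let $W=\operatorname{diag}(w_c)$. Then $H=B^TWB$ and $B\delta=0$. By (1) and the hypothesis, $w_c\le\kappa\le m$.

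Write $x\sqsubseteq y$ if each coordinate of $x$ lies between $0$ and the same coordinate of $y$. A *unit* is plus or minus a coordinate vector. Define the *test vectors*
$$X=\{x\in\mathbb Z^N:\ x\sqsubseteq\pm B\mathbf 1_e\text{ for some }e\in\mathcal E\}.$$
The set $X$ is symmetric, is closed downward under $\sqsubseteq$, and contains $0$ and all units. Each $x\in X$ has $x^TWx\le\kappa$ and $|x|\le\ell\sqrt N$.

Consider the compact group and the subset
$$\mathcal A=\{\chi\in(\mathbb R/\mathbb Z)^N:B^T\chi\equiv0 \bmod 1\},\qquad \mathcal B=\{\chi\in\mathcal A:\|\langle\chi,x\rangle\|\le\tfrac1{32}\ \ \forall x\in X\}.$$
Let $\mu$ be the Haar probability measure on $\mathcal A$. The set $\mathcal B$ is a neighborhood of $0$, so $\mu(\mathcal B)>0$. Sections A.1–A.3 prove
$$\mu(\mathcal B)\le e^{-s}, \tag{3}$$
and Section A.4 turns (3) into local minima.

### A.1 A Few Test Vectors Control All of Them

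**Lemma 1** *Let $c_0=1/12800$. There are $x_1,\dots,x_D\in X$ with $D\le4\ln(1/\mu(\mathcal B))$ such that, for every $\chi\in\mathcal A$,*
$$\sum_{j=1}^D\|\langle\chi,x_j\rangle\|^2\le c_0\quad\Longrightarrow\quad\|\langle\chi,x\rangle\|<\tfrac14\ \text{ for all }x\in X.$$

*Proof.* Put $\vartheta(t)=\sum_{u\in t+\mathbb Z}e^{-256u^2}$. Then $\vartheta\le1.01$ everywhere, and $\vartheta(t)\le0.02$ when $\|t\|\ge1/8$. For a list $x_1,\dots,x_D$, let
$$\Phi_D=\int_{\mathcal A}\prod_{j=1}^D\vartheta(\langle\chi,x_j\rangle)\,d\mu(\chi).$$
Start with the empty list, for which $\Phi_0=1$. Suppose that the implication fails for some $\chi_0$ and $x$. We show that appending $x$ gives $\Phi_{D+1}\le0.6\,\Phi_D$.

The pairs $(\chi,u)\in\mathcal A\times\mathbb R^D$ with $u_j\equiv\langle\chi,x_j\rangle$ form a group. The measure $\mu$, together with counting measure on the fibers, is translation invariant on this group. Let $\nu$ be the probability measure with density $e^{-256|u|^2}/\Phi_D$. By symmetry, $\mathbb E_\nu u=0$.

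The group contains a pair $(\chi_0,u_0)$ with $|u_0|^2\le c_0$. The relative entropy between $\nu$ and its translate by this pair is
$$256\,\mathbb E_\nu\big(|u-u_0|^2-|u|^2\big)=256|u_0|^2\le\tfrac1{50}.$$
By Pinsker's inequality, their total variation distance is at most $0.1$. The event $\|\langle\chi,x\rangle\|<1/8$ is disjoint from its translate, because $\|\langle\chi_0,x\rangle\|\ge1/4$. Its probability is therefore at most $0.55$. Hence
$$\Phi_{D+1}/\Phi_D=\mathbb E_\nu\,\vartheta(\langle\chi,x\rangle)\le0.55\cdot1.01+0.02<0.6.$$

After $D$ steps we have $\Phi_D\le e^{-D/2}$. Integrating over $\mathcal B$ alone gives $\Phi_D\ge\mu(\mathcal B)e^{-D/4}$. The process thus stops within $4\ln(1/\mu(\mathcal B))$ steps. ∎

### A.2 There Is No Sparse Integer Inverse

**Lemma 2** *Let $\mathcal G'=(\mathcal V',\mathcal E')$ be a subgraph of conductance at least $\phi'$, with difference operator $\delta'$. Let $\sigma\ge1$ satisfy $30\Delta\sigma<\phi'|\mathcal E'|$. Then no homomorphism $R:\mathbb Z^N\to\mathbb Z^{\mathcal E'}$ has both of the following properties.*

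*(i) For every $e\in\mathcal E$, the vector $RB\mathbf 1_e-\mathbf 1_e|_{\mathcal E'}$ lies in $\delta'\mathbb Z^{\mathcal V'}$.*

*(ii) For every $x\in X$, there is $g\in\mathbb Z^{\mathcal V'}$ such that $Rx-\delta'g$ has at most $\sigma$ nonzero entries.*

*Proof.* Suppose that $R$ exists.

**Majority values.** Call $g\in\mathbb Z^{\mathcal V'}$ *tame* if $\delta'g$ has at most $3\Delta\sigma$ nonzero entries. Delete the corresponding edges from $\mathcal G'$, and continue to measure volumes in $\mathcal G'$. The components with at most half the volume have total volume at most $6\Delta\sigma/\phi'$, which is less than a tenth of the whole. So $g$ takes a single value $\alpha(g)$ on more than nine tenths of the volume. Any four such sets intersect, which gives the following rule.

(∗) If a signed sum of at most four tame functions is zero, then the same signed sum of their values $\alpha$ is zero.

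**Potentials.** Let $X_j$ be the set of sums of $j$ elements of $X$. It is closed downward under $\sqsubseteq$: a nonzero coordinate of a sum has the same sign in some summand, and can be reduced there.

A *potential* for $x\in X_\Delta$ is a function $g\in\mathbb Z^{\mathcal V'}$ such that $Rx-\delta'g$ has at most $\Delta\sigma$ nonzero entries. By (ii) we can choose a potential $g_x$ for each $x\in X_\Delta$, with $g_0=0$. When $x,y,x+y\in X_\Delta$, the function $g_{x+y}-g_x-g_y$ is tame. Set
$$\omega(x,y)=\alpha(g_{x+y}-g_x-g_y).$$
Then $\omega$ is symmetric and $\omega(x,0)=0$. By (∗),
$$\omega(x,y)+\omega(x+y,z)=\omega(y,z)+\omega(x,y+z) \tag{4}$$
whenever all terms are defined.

We now add integer constants to the $g_x$ so that
$$\omega(y,x)=0\qquad\text{for all }y\in X_{\Delta-1},\ x\in X. \tag{5}$$
First arrange $\omega(u,-u)=0$ for every unit $u$. Then treat the $x\in X_\Delta$ with $|x|_1\ge2$ in order of increasing $|x|_1$. Choose a unit $u\sqsubseteq x$, and shift $g_x$ so that $\omega(x-u,u)=0$.

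The same equation then holds for every other unit $u'\sqsubseteq x$. To see this, put $y=x-u-u'$. Equation (4) and symmetry give
$$\omega(y,u)+\omega(x-u',u')=\omega(y,u')+\omega(x-u,u),$$
and $\omega(y,u)=\omega(y,u')=0$ by induction.

Now let $u$ be a unit with $y,y+u\in X_\Delta$. If $u\sqsubseteq y+u$, we have shown that $\omega(y,u)=0$. Otherwise $-u\sqsubseteq y$, so $\omega(y+u,-u)=0$, and (4) for the triple $(y+u,-u,u)$ again gives $\omega(y,u)=0$.

Finally, take $y\in X_{\Delta-1}$, $x\in X$ and a unit $u\sqsubseteq x$. Equation (4) for $(y,x-u,u)$ gives $\omega(y,x)=\omega(y,x-u)$. Induction on $|x|_1$ proves (5).

**Summing over vertices.** Let $e$ range over both orientations of all edges of $\mathcal G$, with $\mathbf 1_{\bar e}=-\mathbf 1_e$ for the reverse edge $\bar e$. Put $z_e=B\mathbf 1_e\in X$. By (i), choose $b_e\in\mathbb Z^{\mathcal V'}$ with
$$Rz_e-\delta'b_e=\mathbf 1_e|_{\mathcal E'}.$$
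This is a potential for $z_e$, so we can shift it to have $\alpha(b_e-g_{z_e})=0$. The function $b_e+b_{\bar e}$ is constant. Since $\omega(z_e,-z_e)=0$, rule (∗) shows that
$$b_e+b_{\bar e}=0. \tag{6}$$

Fix $v\in\mathcal V$, and let $e_1,\dots,e_d$ be its edges, oriented toward $v$. Put $y_i=z_{e_1}+\dots+z_{e_i}$ and $t_i=b_{e_1}+\dots+b_{e_i}$. Then $t_i$ is a potential for $y_i$. By (5), (∗) and induction, $\alpha(t_i-g_{y_i})=0$ for every $i$.

We have $y_d=B\delta\mathbf 1_v=0$. Hence $\alpha(t_d)=0$ and $\delta't_d=-\delta'(\mathbf 1_v|_{\mathcal V'})$. A single vertex has at most half the volume, so $t_d=-\mathbf 1_v|_{\mathcal V'}$.

Add this identity over all $v\in\mathcal V$. The left sides cancel by (6), and the right sides sum to the constant $-1$. This is a contradiction. ∎

### A.3 Rounding the Real Inverse

We use expander pruning [18] in the following form. Suppose that a graph with $m_1$ edges has conductance at least $\psi$, and that $F$ is a set of at most $\psi m_1/10$ edges. Then some subgraph avoiding $F$ has conductance at least $\psi/6$ and omits at most $9|F|/\psi$ edges.

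Choose $h=O(\phi^{-1}\log n)$, with $h\ge6$, so that every graph on at most $n$ vertices with conductance at least $\phi/36$ has diameter at most $h/6$. This is possible because the volume of a ball grows by a factor $1+\phi/36$ per step until it exceeds half the total.

Let $H^+$ be the pseudoinverse of $H$. For an integer vector $\gamma$ in the cycle space and for $x\in X$, define
$$p_\gamma=WBH^+\gamma,\qquad\xi_x=H^+B^TWx.$$
Then $B^Tp_\gamma=\gamma$, so $p_\gamma\bmod1$ lies in $\mathcal A$. Also $\langle p_\gamma,x\rangle=\langle\gamma,\xi_x\rangle$. The squared operator norm of $H^+B^TW^{1/2}$ equals the norm of $H^+$, which is at most one. Hence $|\xi_x|^2\le\kappa$.

Take $x_1,\dots,x_D$ from Lemma 1, and let
$$F=\Big\{e:\sum_j\xi_{x_j}(e)^2>c_0/h^2\Big\},\qquad\text{so that}\qquad|F|\le\kappa Dh^2/c_0.$$
We claim that $|F|>\phi M/18$. For $C$ large, the claim gives $D\ge4s$, and (3) follows from Lemma 1.

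Suppose that the claim fails. By averaging, one of the given subgraphs has at most a fraction $\phi/18$ of its edges in $F$. Pruning it gives a subgraph $\mathcal G'$ that avoids $F$, has conductance at least $\phi'=\phi/6$, and has at least $m_0/2$ edges.

**Rounding.** Call $\gamma$ *short* if it is the vector of a closed walk of length at most $h$ in $\mathcal G'$. For such $\gamma$, the triangle inequality in $\mathbb R^D$ gives $\sum_j\langle\gamma,\xi_{x_j}\rangle^2\le c_0$. By Lemma 1, $\|\langle p_\gamma,x\rangle\|<1/4$ for all $x\in X$.

Let $q_\gamma$ be the integer vector nearest to $p_\gamma$. Since $X$ contains the units, each coordinate of $p_\gamma-q_\gamma$ is below $1/4$ in absolute value. More generally,
$$|\langle p_\gamma-q_\gamma,x\rangle|<\tfrac14\qquad\text{for all }x\in X. \tag{7}$$
This follows by induction on $|x|_1$. Adding a unit keeps the absolute value below $1/2$, and the distance to the integers remains below $1/4$.

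Taking $x=B\mathbf 1_e$ in (7) shows that the integer vector $\gamma-B^Tq_\gamma$ has all entries below $1/4$ in absolute value. Thus $B^Tq_\gamma=\gamma$. Moreover, if $\gamma$, $\gamma'$ and $\gamma+\gamma'$ are short, then
$$q_{\gamma+\gamma'}=q_\gamma+q_{\gamma'}, \tag{8}$$
because the difference is an integer vector with entries below $3/4$ in absolute value.

**The integer inverse.** Fix a breadth-first tree of $\mathcal G'$. For $e\in\mathcal E'$, let $\gamma_e$ be the vector of the walk that follows the tree from the root to $e$, crosses $e$, and returns along the tree. It is short. Define
$$(Rx)_e=\langle q_{\gamma_e},x\rangle.$$
For $f\in\mathcal E$ we get $(RB\mathbf 1_f)_e=\gamma_e(f)$. This vector equals $\mathbf 1_f|_{\mathcal E'}-\delta'g$, where $g(v)$ is the signed number of traversals of $f$ on the tree path to $v$. So property (i) of Lemma 2 holds.

Let $\gamma$ come from a closed walk of length at most $h/2$ in $\mathcal G'$. It is the signed sum of the $\gamma_e$ along that walk. Each partial sum is short, since it consists of two tree paths and an initial segment of the walk. By (8), $\langle Rx,\gamma\rangle=\langle q_\gamma,x\rangle$. For $x\in X$, this integer is within $1/4$ of $\langle\gamma,\xi_x\rangle$, by (7).

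Fix $x\in X$ and let $F_x=\{e:|\xi_x(e)|>1/h\}$, so that $|F_x|\le\kappa h^2$. If the walk avoids $F_x$, then $|\langle\gamma,\xi_x\rangle|\le1/2$, and hence $\langle Rx,\gamma\rangle=0$.

Put $\sigma=54\kappa h^2/\phi$. For $C$ large, the hypothesis $\kappa\le m_0/(\Delta\tau)$ gives $30\Delta\sigma<\phi'|\mathcal E'|$. In particular, we may prune $F_x$ from $\mathcal G'$. The resulting graph $\mathcal G''$ has conductance at least $\phi/36$ and omits at most $\sigma$ edges of $\mathcal G'$.

The fundamental cycles of a breadth-first tree of $\mathcal G''$ have length at most $h/2$, so $Rx$ sums to zero along each of them. Therefore $Rx$ agrees on $\mathcal G''$ with $\delta'g$ for an integer function $g$. This is property (ii), and it contradicts Lemma 2. The claim and (3) follow.

### A.4 Counting Local Minima

If $k>m$, the count in (a) is below one and the consistent minimum suffices. So assume $k\le m$. When $k=0$, all volumes and $k$-th powers below are read as $1$.

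**Near-solutions.** Let $\mathcal K=\ker B^T$, which has dimension $k$. The orthogonal projection $Q$ of $\mathbb Z^N$ onto $\mathcal K$ is the lattice dual to $\mathcal K\cap\mathbb Z^N$. Write $\det Q$ for its covolume. The group $\mathbb Z^N/B\mathbb Z^{\mathcal E}$ maps onto $Q$, and the kernel is its torsion subgroup, of order $T$ say.

The group $\mathcal A$ is the character group of $\mathbb Z^N/B\mathbb Z^{\mathcal E}$. It therefore has $T$ components, each a translate of the torus $\mathcal K/(\mathcal K\cap\mathbb Z^N)$, whose volume is $1/\det Q$.

Let $V_k\ge(4/k)^{k/2}$ be the volume of the unit ball in $\mathbb R^k$. The ball of radius $a=1/(32\ell\sqrt N)$ in $\mathcal K$ injects into $\mathcal B$. By (3),
$$V_ka^k\det Q/T\le e^{-s}.$$
Put $b=\varepsilon/(24\ell\sqrt\kappa)$. By averaging, some ball of radius $b/2$ contains at least $V_k(b/2)^k/\det Q$ points of $Q$. Subtracting one of them gives as many points of norm at most $b$. Hence the number of classes $y\in\mathbb Z^N/B\mathbb Z^{\mathcal E}$ within distance $b$ of the image of $B$ is at least
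$$\frac{TV_k(b/2)^k}{\det Q}\ \ge\ e^s\Big(\frac{2ab}{k}\Big)^k\ \ge\ e^s\Big(\frac{\varepsilon}{(24\ell m)^2}\Big)^k.$$
The last step uses $k,\kappa\le m$ and $N\le2m$.

**Proof of (a).** For such a $y$, choose $\theta_0$ with $|B\theta_0-y|\le b$. Put $\rho=1/(8\ell)$, so that $|W^{1/2}(B\theta_0-y)|\le\varepsilon\rho/3$. Consider the ball of points $\theta=\theta_0+\xi$, with $\xi$ in the cycle space and $|\xi|\le\rho$. On this ball every coordinate of $B\theta-y$ is at most $1/8+1/24=1/6$ in absolute value. The Hessian of $L$ therefore lies between $\pi^2H$ and $2\pi^2H$ there.

For $|t|\le1/2$ we have $4t^2\le\sin^2\pi t\le\pi^2t^2$. Thus $L(\theta_0)\le\pi^2\varepsilon^2\rho^2/9\le\varepsilon^2$. On the boundary of the ball, (1) gives
$$L\ge4(\rho-\rho/3)^2=16\rho^2/9>L(\theta_0).$$
So $L$ attains its minimum over the ball at an interior point. Since $L$ is invariant under $\delta\mathbb R^{\mathcal V}$, this point is a local minimum on $\mathbb R^{\mathcal E}$.

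At this point $B\theta$ rounds to $y$. Passing to an equivalent $\theta$ changes the rounded vector by an element of $B\mathbb Z^{\mathcal E}$. Distinct classes therefore give inequivalent minima, and only the zero class can give a consistent one.

**Proof of (b).** Suppose that the count in (a) exceeds one, and let $\theta$ be a minimum from a nonzero class. Choose a representative that vanishes on a spanning tree and has entries in $[-1/2,1/2]$. Let $t$ be its largest entry in absolute value. Since $B\theta$ does not round to zero, $\ell t\ge1/2$.

Put $j=\lceil1/(4t)\rceil\le\ell$. Then $jt\in[1/4,1/2]$, so $j\theta$ is inconsistent by at least a quarter turn on a fundamental cycle. Also $L(j\theta)\le j^2L(\theta)\le\ell^2\varepsilon^2$. Hence the margin is at most $\ell^2\varepsilon^2$.

For $k=0$ this holds for every $\varepsilon$, so the margin is zero. For $k\ge1$, put $\varepsilon_0=(24\ell m)^2e^{-s/k}$. If $\varepsilon_0<1$, let $\varepsilon$ decrease to $\varepsilon_0$. Otherwise use $L(\mathbf 1_e/4)\le\kappa\le m$ for an edge $e$ on a simple cycle. In both cases the margin is at most $(24\ell m)^2\varepsilon_0^2$. ∎

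## B Proof of Theorem 4.2

We use three published results.

- Every connected graph has a spanning tree in which the paths joining the ends of its edges have total length $O(m\log n\log\log n)$ [2].
- Every multigraph on $q$ nodes has a reweighted subgraph with $O(q\log q)$ edges that preserves all cuts within a factor of two [5].
- If every cut of an undirected network on $q$ nodes has capacity at least half the demand across it, then all demands can be routed fractionally with congestion $O(\log q)$ [16].

### B.1 Core Selection and Routing

**Lemma 3** *Consider a multigraph with $q=O(m)$ nodes, at most $m$ edges, and degrees at most $2d$, where $d\ge1$. One can choose $O(q\log^2n)$ edges and join the ends of every edge by a path of $O(\log n)$ chosen edges, so that each node lies on $O(d\log^2n)$ paths.*

*Proof.* Loops receive the empty path. Take a cut sparsifier of the other edges, and route one unit for each of them through it with congestion $O(\log n)$. Weighted degrees are preserved within a factor of two. So the flow through each node is $O(d\log n)$, and the average path length is $O(\log n)$.

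By Markov's inequality, at least half of the edges send at least half of their flow along paths of length $O(\log n)$. For each of these edges, sample one such path independently in proportion to its flow. By the Chernoff bound, with positive probability every node lies on $O(d\log n)$ sampled paths. Repeat on the remaining edges, for $O(\log n)$ rounds in all. ∎

**Lemma 4** *For $1\le p\le m$, there is a connected spanning subgraph $\mathcal G_0$ whose cycle space has dimension $O(p\log^3n)$, with the following property. The ends of each edge outside $\mathcal G_0$ can be joined by a simple path in $\mathcal G_0$, so that the signed path–edge incidence matrix $P$ has squared operator norm $O((m/p)\log^6n)$.*

*Proof.* Start with a rooted spanning tree $\mathcal T$ whose total path length is at most $S=O(m\log^2n)$. Divide the other edges into $O(\log n)$ classes, according to whether their tree path has length in $[z,2z)$, with $z$ a power of two. We treat each class separately. Put $d=S/(zp)$, so that the class has at most $pd$ edges. If $d\le1$, add the whole class to $\mathcal G_0$.

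Otherwise, mark $O(p)$ vertices so that each component of the unmarked part of $\mathcal T$ holds at most $d$ ends of edges in the class and has at most two marked neighbors. To do this, repeatedly mark a deepest vertex whose remaining subtree holds more than $d$ ends, and set that subtree aside. Then close the marked set under lowest common ancestors, which at most doubles it.

If the tree path of an edge meets no marked vertex, use that path. Extend every other edge at both ends along its tree path, as far as the first marked vertex. Call the extended edge a *link* and the two extensions its *legs*. A link has length $O(z)$.

At each marked vertex, group the arriving legs by the component that they come from. An empty leg forms its own group. Each group has at most $d$ legs. Pack the groups into *nodes* of at most $2d$ legs, so that all but one of the nodes at each marked vertex have at least $d$ legs. The links now form a multigraph on $O(p)$ nodes.

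Apply Lemma 3, and add the edges underlying the chosen links to $\mathcal G_0$. Route each remaining edge along its first leg, then along its path of chosen links, and back along its second leg.

Each route has length $O(z\log n)$. Each added edge is used $O(d\log^2n)$ times. The same bound holds for a tree edge, since the legs containing it come from one component and so belong to at most two nodes. Erasing loops makes the routes simple and increases neither count.

The squared operator norm of a matrix is at most its largest absolute row sum times its largest absolute column sum. For this class the product is $O(zd\log^3n)=O((S/p)\log^3n)$. Summing over the classes proves the lemma. ∎

### B.2 Core Weighting

Let $\Pi_0$ be the projection onto the cycle space of $\mathcal G_0$, and let $r_0$ be its rank. Take a uniformly random spanning tree $\mathcal T'$ of $\mathcal G_0$. For an edge $e$ of $\mathcal G_0$ outside $\mathcal T'$, let $c(e)$ be its fundamental cycle, oriented along $e$. Kirchhoff's theorem [17] says that the unit electrical current between two vertices is the expected signed tree path between them. Equivalently,
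$$\Pi_0=\mathbb E\sum_{e\notin\mathcal T'}v_{c(e)}\mathbf 1_e^T.$$
Group the pairs $(\mathcal T',e)$ by the subgraph $\mathcal T'+e$. A subgraph with cycle $c$ arises once for each edge of $c$, and its terms sum to $v_cv_c^T$. Hence
$$\Pi_0=\mathbb E\sum_{e\notin\mathcal T'}\frac{v_{c(e)}v_{c(e)}^T}{|v_{c(e)}|^2}.$$
If $r_0>0$, a uniformly random pair thus gives a unit vector with second moment $\Pi_0/r_0$. By the matrix Chernoff bound [21], $O(r_0\log n)$ independent samples give, with positive probability and suitable weights, a matrix $H_0$ with $\Pi_0\preceq H_0\preceq3\Pi_0$. If $r_0=0$, put $H_0=0$.

### B.3 The Resulting Cycle Set

Let $p=\lfloor k/(C_1\log^4n)\rfloor$ for a large constant $C_1$. If $p\ge1$, apply Lemma 4. If $p=0$, let $\mathcal G_0=\mathcal T$ and use the tree paths, so that $\|P\|_{\rm op}^2\le S$. In both cases
$$K:=1+\|P\|_{\rm op}^2=O\!\left(\frac{m\log^{10}n}{k+1}\right).$$
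Let $B_1=[\,I\ \ P\,]$ be the matrix of the cycles that close the edges outside $\mathcal G_0$. Let $B_2$ be the matrix of the fundamental cycles of $\mathcal T$ in $\mathcal G_0$. Before normalization, our weighted set is given by
$$H=B_1^TB_1+m^{-2}B_2^TB_2+KH_0.$$

**Size and completeness.** The first two terms use $r$ cycles together, and the last uses at most $k$. The cycles of $B_2$ force consistency on $\mathcal G_0$. Each cycle of $B_1$ then forces one further edge to agree with $\mathcal G_0$. So the set is complete.

**Condition number.** The largest eigenvalue of $H$ is at most $K+1+3K\le5K$. Let $x$ be in the cycle space of $\mathcal G$. Choose $g$ so that $x-\delta g$ equals $y=\Pi_0x$ on $\mathcal G_0$, and let $z$ be the part of $x-\delta g$ outside $\mathcal G_0$. Then $B_1x=z+Py$, and
$$|x|^2\le|x-\delta g|^2=|z|^2+|y|^2\le2|B_1x|^2+\big(2\|P\|_{\rm op}^2+1\big)|y|^2\le2x^THx.$$
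Hence $\kappa\le10K$.

**Margin.** The vector of a simple cycle is a signed sum of at most $m$ fundamental cycles of $\mathcal T$. Each of these is a signed sum of at most $m$ rows of $B_1$ and $B_2$. An inconsistency of a quarter turn therefore gives $\|\langle v_c,\theta\rangle\|\ge1/(4m^2)$ for one of these rows. Its weight is at least $m^{-2}$, and normalization divides the weights by at most $5K\le10m^2$. The margin is thus at least $1/(40m^8)$, which is at least $m^{-12}$ because $m\ge3$. ∎

## C Remaining Proofs

**Proposition 1.** Let $\gamma_1,\dots,\gamma_r$ be the fundamental cycles of a spanning tree, written as walks based at its root. Gram–Schmidt gives an orthonormal basis $u_i=\sum_{j\le i}a_{ij}v_{\gamma_j}$. Here $|a_{ij}|\le1$, because $a_{ij}$ is the entry of $u_i$ on the $j$-th non-tree edge. Let $\gamma_{r+1}$ be the empty walk, and define
$$c_0=\gamma_1,\qquad c_i=\gamma_{i+1}\prod_{j\le i}\gamma_j^{\lfloor ta_{ij}\rfloor}\quad(1\le i\le r).$$
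Consistency on $c_0,\dots,c_{r-1}$ gives consistency on $\gamma_1,\dots,\gamma_r$ in turn, so the set is complete. The matrix with rows $v_{c_i}/t$ is within Frobenius distance $O(m^2/t)$ of the matrix with rows $0,u_1,\dots,u_r$. Take equal weights, and let $t$ be a large constant times $m^2/\eta$. Then $\kappa\le1+\eta$, and the lengths are $O(tmn)$. ∎

**Corollary 1.** The upper bound is Theorem 4.2. For the lower bound, take $m_0=M=m$. If $\kappa>m/(\Delta\tau)$, we are done. Otherwise Theorem 4.1(b) forces positive excess and $s=O(k\log m)$, so $\kappa=\Omega(m/(k\log^3n))$. If there are no spurious minima, Theorem 4.1(a) with $\varepsilon=1$ gives the same conclusion. ∎

**Corollary 2.** Every graph has vertex-disjoint subgraphs of conductance $\Omega(1/\log n)$ that contain three quarters of its edges [18]. A piece with $n_i$ vertices and $m_i<d^2/32$ edges satisfies $m_i\le n_i\sqrt{m_i/2}\le n_id/8$. Such pieces hold at most $m/4$ edges in total. Discard them, and argue as for Corollary 1 with $m_0=d^2/32$, $M\ge m/2$ and $\tau=O(\log^6n)$. ∎

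**Corollary 3.** Changing frames at the vertices preserves the loss. We may therefore fix the maps on a spanning tree to be identities and work on $\Gamma^r$, where the identity is the only consistent point. Near it, write $f_e=\exp Y_e$ and $|Y|^2=\sum_e\|Y_e\|_F^2$. Taylor's theorem gives
$$\Big\|f_c-I-\sum_ev_c(e)Y_e\Big\|_F\le\tfrac12\ell^2|Y|^2.$$
Each $Y_e$ is the sum of $\Pi Y$ along a fundamental cycle, so $|Y|\le m|\Pi Y|$. Also $\sum_cw_c\le\operatorname{tr}H\le m^2$. By (1), the square root of the loss is at least $|Y|/m-m\ell^2|Y|^2/2$. The loss is thus at least $1/(4m^6\ell^4)$ on the boundary of the open neighborhood $U=\{|Y|<(\ell m)^{-2}\}$.

The group $\Gamma$ contains a circle subgroup. Place a vector $\theta$ that attains the margin in this subgroup. By Theorem 4.1(b) and the assumption on $s$, the resulting point has loss $O_\Gamma((\ell m)^{-8})$. Its composite along some simple cycle is at distance $\Omega_\Gamma(1)$ from $I$, whereas in $U$ all such distances are at most $1/m$. For large $m$, the point therefore lies outside $U$ and has smaller loss than every boundary point of $U$. The minimum over the compact set $\Gamma^r\setminus U$ is then an inconsistent local minimum. ∎

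**Corollary 4.** For $k=0$, the map $B^T$ identifies $\mathcal A$ with the integer vectors of the cycle space modulo the integer span of the $v_c$. This quotient is the first homology group. Since $0\in\mathcal B$, inequality (3) gives $|\mathcal A|\ge1/\mu(\mathcal B)\ge e^s$. ∎
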